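# A Pathwise Proof of the Convergence Rate of Adaptive Sampling-based Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Sen bound the expected number of iterations of their adaptive sampling-based Progressive Hedging algorithm by $O(1/\varepsilon^2)$. Their proof uses a concentration inequality, a submartingale and a renewal-reward process. We obtain their bound, with a smaller constant and on every sample path, from one telescoping sum. The line-search increases each scenario's dual function separately and the samples are nested, so the acceptance test can never fail. Two short supplements treat line-searches without a minimum step length and models that change from one iteration to the next.

## 1. Introduction

### 1.1. Problem setup

Consider the stochastic program

$$\min_{x\in X}\ \mathbb E[h(x,\tilde\omega)],\tag{1}$$

where $X\subseteq\mathbb R^n$ is nonempty, convex and bounded, and each $h(\cdot,\omega)$ is finite and convex. The Progressive Hedging (PH) algorithm of Rockafellar and Wets [2] solves such problems scenario by scenario. Zhang, Zhang and Sen [1] add adaptive sampling and a line-search along conjugate subgradient directions $d_k$.

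Let $T_\varepsilon$ be the first iteration with $\|d_k\|<\varepsilon$. Their main result [1, Theorem 6] is

$$\mathbb E[T_\varepsilon]\le \frac{p}{2p-1}\left(\frac{2\zeta M}{\Theta\varepsilon^2}+2\right).\tag{2}$$

Here $M$ bounds the scenario dual functions, $\zeta$ and $\Theta$ are given in (3), and $p\in(1/2,1]$ is a lower bound on the probability that an iteration has accurate models.

### 1.2. Stopping-time analysis

The proof in [1] has three stages. A perturbation analysis and McDiarmid's inequality control the sampling error. A four-case argument then shows that the dual values form a submartingale. Finally, optional stopping, a random-walk estimate and Wald's equation give (2). The last stage is the renewal-reward method of Blanchet, Cartis, Menickelly and Scheinberg [3].

One can also count iterations directly, as do Gratton, Royer, Vicente and Zhang [4] and Cartis and Scheinberg [5]. The shortest substitute for the renewal argument that we know is the count of Dzahini, Shashaani and Cartis [6, Theorem 2.1]. It replaces only the third stage, since it takes as input the probability of an accurate iteration and an expected summability bound for the radii.

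### 1.3. Pathwise analysis

None of the three stages is needed for this algorithm. Once a scenario has been drawn, its dual function is known exactly, and the line-search increases it. The acceptance test compares the total increase over the current sample with a fraction of the total over a subsample, so it always succeeds. What remains is the classical summation of sufficient increases [7, Chapter 3]. Our contribution is the observation that this summation applies.

The whole proof of (2) is Lemma 1 and Theorem 1. Section 3.1 compares our hypotheses with those of [1], including two that its proof uses but its statement does not list. Sections 3.4, 3.5 and 4 are supplements, on which Theorem 1 does not depend. No result of [1] is used.

## 2. Adaptive Sampling-based Progressive Hedging Algorithm

Fix $\rho,\kappa,\eta_2,M_1>0$, $\gamma>1$, $\eta,\varepsilon\in(0,1)$ and $0<m_2<m_1<1/2$. The constants of [1, Section 3.3] are

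$$\Theta=\frac{m_1}{4n},\qquad \zeta=\max\left\{4n\kappa,\ \eta_2,\ \frac{2\kappa}{(1-\eta)\Theta}\right\},\qquad \delta_{\max}=\frac{\varepsilon}{\zeta}.\tag{3}$$

The dual function of scenario $\omega^s$ is the concave function

$$L^s(\lambda)=\min_{x\in X}\ \{h(x,\omega^s)+\langle\lambda,x\rangle\}.\tag{4}$$

Iteration $k=1,2,\dots$ starts from multipliers $\lambda_k=(\lambda_k^s)_s$ and a radius $\delta_k\in[\delta_{\min},\delta_{\max}]$, where $\delta_{\min}>0$. As in [1], the iterations are taken to be well defined: the minima are attained and the line-search returns a step.

- **Sampling.** Put $N(\delta)=\lceil 8\log(2/\varepsilon)M_1^2/(\kappa^2\delta^4)\rceil$ and $|S_0|=N(\delta_1)$. Enlarge $S_{k-1}$ to a sample $S_k$ of size $\max\{|S_{k-1}|,N(\delta_k)\}$. Each scenario enters with multiplier $0$ and an arbitrary previous direction.

- **Primal update.** For $s\in S_k$, let $x_k^s$ minimize $h(x,\omega^s)+\langle\lambda_k^s,x\rangle+\frac\rho2\|x-\bar x_{k-1}\|^2$ over $X$. Let $\bar x_k$ be the average of these points.

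- **Direction.** Let $d_k^s$ be the point of least norm on the segment from $d_{k-1}^s$ to $x_k^s-\bar x_k$.

- **Line-search.** Put $\hat\lambda_k^s=\lambda_k^s+\theta_k^sd_k^s$. If $d_k^s\ne0$, the step size $\theta_k^s>0$ satisfies the Wolfe conditions for scenario $s$:

$$D_k^s:=L^s(\hat\lambda_k^s)-L^s(\lambda_k^s)\ \ge\ m_1\theta_k^s\|d_k^s\|^2,\tag{5}$$

$$\langle u,d_k^s\rangle\le m_2\|d_k^s\|^2\quad\text{for some supergradient }u\text{ of }L^s\text{ at }\hat\lambda_k^s.\tag{6}$$

  If $d_k^s=0$, the multiplier does not move and $D_k^s=0$.

- **Search region update.** In this notation, the acceptance test [1, (11)] calls the iteration *successful* if

$$\sum_{s\in S_k}D_k^s>\eta\sum_{s\in S_{k-1}}D_k^s.\tag{7}$$

  In that case $\lambda_{k+1}=\hat\lambda_k$ and $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$. Otherwise $\lambda_{k+1}=\lambda_k$ and $\delta_{k+1}=\max\{\delta_k/\gamma,\delta_{\min}\}$.

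- **Stopping time.** Put $\|d_k\|=|S_k|^{-1}\sum_{s\in S_k}\|d_k^s\|$ and $T_\varepsilon=\inf\{k\ge1:\|d_k\|<\varepsilon\}$. Admitting $k=0$, as [1] does, can only decrease $T_\varepsilon$.

## 3. Convergence Properties

### 3.1. Scenario Dual Objective Functions and Step Sizes

**Assumption A.** The iterates satisfy $|L^s(\lambda_k^s)|\le M$.

**Assumption B.** If $k<T_\varepsilon$ and $d_k^s\neq0$, then $\theta_k^s\|d_k^s\|\ge\delta_k/n$.

This setting corresponds to that of [1] as follows.

- Assumption A is a weakening of [1, Assumption 2].
- Assumption B is the step-length condition of [1, Lemmas 4–6], and is the origin of the constant $\Theta$. Lemma 4 there words it as an existence claim, but its proof takes it as a premise. Section 3.4 obtains the rate without it.
- The renewal process in [1, Lemma 7] starts at the initial iterate, which presupposes $\delta_1=\delta_{\max}$. We allow any $\delta_1$ and recover (2) in that case.
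- The line-search is first written in [1, (9)] with an augmented function. Section 3.1 of [1] passes to (4), to which its assumptions refer, and we do the same. Section 3.5 allows arbitrary functions, including the augmented one.

**Remark.** Two conditions of [1] would make (2) trivial if taken literally, and we use neither. For $x\in X$ and $t>0$ we have $L^s(-tx)\le h(x,\omega^s)-t\|x\|^2$. Hence a bound $|L^s|\le M$ on all of $\mathbb R^n$ forces $X=\{0\}$. The same inequality shows that a Lipschitz constant $\ell$ of $L^s$ is at least $\sup_{x\in X}\|x\|$, so $\|d_1\|\le2\ell$. The condition $\kappa>4\ell/\delta_{\min}$ of [1, Theorem 2] then gives $\varepsilon\ge4n\kappa\delta_{\min}>16n\ell$. In both cases $T_\varepsilon=1$, whatever the steps and the initial radius.

From now on, write

$$H=\frac{\zeta M}{\Theta\varepsilon^2},\qquad j_k=\left\lceil\log_\gamma\frac{\delta_{\max}}{\delta_k}\right\rceil.$$

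The right side of (2) equals $\frac{2p}{2p-1}(H+1)$, which is at least $2H+2$.

### 3.2. Sufficient Increase

**Lemma 1.** *Every iteration $k<T_\varepsilon$ is successful. For these $k$ we have $S_k=S_0$ and $\delta_k=\min\{\gamma^{k-1}\delta_1,\delta_{\max}\}$.*

*Proof.* By (5), every $D_k^s$ is nonnegative. At least one is positive, because $\|d_k\|\ge\varepsilon$. Since $\eta<1$ and $S_{k-1}\subseteq S_k$,

$$\sum_{s\in S_k}D_k^s>\eta\sum_{s\in S_k}D_k^s\ge\eta\sum_{s\in S_{k-1}}D_k^s.$$

This is (7), and the formula for $\delta_k$ follows. The radii are nondecreasing and $N$ is nonincreasing, so no scenario is added. ∎

**Remark.** The lemma also holds if the sums in (7) are replaced by averages, as in [1, Section 3]. We have $S_1=S_0$. Whenever $S_k=S_{k-1}$ and $k<T_\varepsilon$, the two tests coincide, so the iteration succeeds and $S_{k+1}=S_k$.

### 3.3. Convergence Rate

**Theorem 1.** *Under Assumptions A and B, every sample path satisfies*

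$$T_\varepsilon\le 1+j_1+\frac{\zeta M}{2\Theta\varepsilon^2}.$$

*In particular, if $\delta_1=\delta_{\max}$, then (2) holds for every $p\in(1/2,1]$. Condition (6) is not required.*

*Proof.* Let $1\le K<T_\varepsilon$ be an integer. For $k\le K$, condition (5) and Assumption B give $D_k^s\ge4\Theta\delta_k\|d_k^s\|$. Averaging over the scenarios,

$$\frac1{|S_k|}\sum_{s\in S_k}D_k^s\ \ge\ 4\Theta\varepsilon\delta_k.\tag{8}$$

By Lemma 1, we have $S_k=S_0$ and $\hat\lambda_k=\lambda_{k+1}$, and $\delta_k=\varepsilon/\zeta$ once $k>j_1$. Summing (8) over $k\le K$ therefore gives

$$\frac{4\Theta\varepsilon^2}{\zeta}(K-j_1)\ \le\ \frac1{|S_0|}\sum_{s\in S_0}\bigl[L^s(\lambda_{K+1}^s)-L^s(\lambda_1^s)\bigr]\ \le\ 2M.$$

Thus every such $K$ is at most $j_1+H/2$, which proves the bound. If $\delta_1=\delta_{\max}$, then $j_1=0$, and (2) follows from $1+H/2\le2H+2$. ∎

**Remark.** The argument also allows more scenarios to be drawn than the rule prescribes. For any nested samples, the proof of (7) is unchanged, so the total increase of each scenario is at most $2M$. Number the scenarios in order of arrival. Then $s\in S_k$ implies $|S_k|\ge\max\{s,|S_1|\}$, and (8) gives

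$$4\Theta\varepsilon\sum_{k=1}^K\delta_k\le\sum_{s=1}^{|S_K|}\frac{2M}{\max\{s,|S_1|\}}\le2M\left(1+\ln\frac{|S_K|}{|S_1|}\right).$$

Hence $K\le j_1+\frac H2\bigl(1+\ln(|S_K|/|S_1|)\bigr)$ for every $K<T_\varepsilon$. Section 4 shows that a pathwise bound must depend on the growth of the sample.

### 3.4. Convergence Rate without a Minimum Step Length

Without Assumption B, nothing ties the length of a step to $\zeta$ from below. The rate $O(1/\varepsilon^2)$ still holds, with a different constant and for any initial radius.

The decay of least-norm directions goes back to Wolfe [8]; see also [9, Lemma 2]. There the new vector entering the direction is the one produced by the line-search. Here $x_k^s-\bar x_k$ need not be that vector, and we use the gap $m_1-m_2$ instead.

**Theorem 2.** *Suppose all supergradients of the $L^s$ have norm at most $G$, as in [1, Assumption 4]. Then, without Assumptions A and B, every sample path satisfies*

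$$T_\varepsilon\le2+\frac{G^2}{(m_1-m_2)^2\varepsilon^2}.$$

*Proof.* Let $1\le K<T_\varepsilon$, and choose $s\in S_K=S_0$ with $\|d_K^s\|\ge\varepsilon$. For $1\le k<K$, put $d=d_k^s$ and $e=d_{k+1}^s$. Since $e$ has least norm on a segment containing $d$, we have $\|d\|\ge\|e\|$ and $\langle d,e\rangle\ge\|e\|^2$. In particular, all these directions are nonzero.

By Lemma 1, the vector $u$ in (6) is a supergradient at $\lambda_{k+1}^s$. Concavity and (5) at iteration $k+1$ give $\langle u,e\rangle\ge m_1\|e\|^2$. Therefore

$$m_1-m_2\le\left\langle u,\frac e{\|e\|^2}-\frac d{\|d\|^2}\right\rangle\le G\left(\frac1{\|e\|^2}-\frac1{\|d\|^2}\right)^{1/2},$$

where the last step uses Cauchy–Schwarz and $\langle d,e\rangle\ge\|e\|^2$. Squaring and summing over $k<K$ yields $(K-1)(m_1-m_2)^2\le G^2/\varepsilon^2$. ∎

### 3.5. Convergence Rate with Iteration-dependent Models

Now replace $L^s$ in (5) by arbitrary random functions $L_k^s$, and allow any nested samples. Let $L_k$ be the average of the $L_k^s$ over $S_k$. Write $v_k$ and $v_k'$ for the increases of $L_k$ and $L_{k-1}$ from $\lambda_k$ to $\hat\lambda_k$. The test becomes $v_k>\eta v_k'$ or, with sums, $|S_k|v_k>\eta|S_{k-1}|v_k'$. When $v_k>0$, the first form implies the second.

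The test can now fail, so we adopt the probabilistic setting in which [1] defines $p$.

**Assumption C.** There is a function $L$ of the multiplier vectors, padded with zeros, such that $|L(\lambda_k)|\le M$ and $w_k:=L(\hat\lambda_k)-L(\lambda_k)\ge-G\delta_k$. Conditionally on $\delta_k$ and on $T_\varepsilon>k$, the events

$$E_k=\{|v_k-w_k|\le2\kappa\delta_k^2\},\qquad A_k=E_k\cap\{|v_k'-w_k|\le2\kappa\delta_k^2\}$$

satisfy $\mathbb P(A_k)\ge p>1/2$ and $\mathbb P(E_k^c)\le p\Theta\varepsilon/G$.

These are the conditions under which [1, Theorem 3] is argued. In the notation there, $A_k$ contains $I_k\cap J_k$, which [1, Lemma 5] uses as accuracy of all four values in the test. Also $E_k^c\subseteq I_k^c\cap J_k^c$, and the proof of that theorem requires the stated bound on the probability of this event. The bound on $w_k$ holds when $L$ is $G$-Lipschitz and the step lies in the search region. We take Assumption C as a hypothesis and do not derive it from a sample size.

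The proof below merges the logarithmic count of [4–6] with the dual gap into one potential. Potentials of this kind appear in Akimoto, Auger and Glasmachers [10], and we claim no novelty for the device.

**Theorem 3.** *Under Assumptions B and C,*

$$\mathbb E[T_\varepsilon]\le1+\frac{j_1+H}{2p-1}.$$

*In particular, (2) holds if $\delta_1=\delta_{\max}$.*

*Proof.* Fix $k<T_\varepsilon$. Let $a_k$ and $b_k$ be the indicators of $A_k$ and $E_k^c$, and put $r_k=\delta_k/\delta_{\max}$. As in (8), $v_k\ge4\Theta\varepsilon\delta_k$. By (3), $2\kappa\delta_k^2\le(1-\eta)\Theta\varepsilon\delta_k$. So $w_k\ge3\Theta\varepsilon\delta_k$ on $E_k$. On $A_k$ the iteration succeeds, because $\eta v_k'\le\eta v_k+2(1-\eta)\Theta\varepsilon\delta_k<v_k$. Hence

$$L(\lambda_{k+1})-L(\lambda_k)\ge(3\Theta\varepsilon a_k-Gb_k)\delta_k.$$

The integer $j_k$ rises by at most one in any iteration. On $A_k$ it falls by one, unless $r_k=1$, in which case it stays at zero. Thus $j_k-j_{k+1}\ge2a_k-1-r_ka_k$. The nonnegative potential

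$$\Phi_k=j_k+\frac{M-L(\lambda_k)}{2\Theta\varepsilon\delta_{\max}}$$

therefore satisfies

$$\Phi_k-\Phi_{k+1}\ge2a_k-1+\frac{r_k}2\left(a_k-\frac{G}{\Theta\varepsilon}b_k\right).$$

By Assumption C, the right side has conditional mean at least $2p-1$. Multiply by the indicator of $\{T_\varepsilon>k\}$, sum over $k\le K$ and take expectations:

$$(2p-1)\sum_{k=1}^K\mathbb P(T_\varepsilon>k)\le\mathbb E[\Phi_1]\le j_1+H.$$

Letting $K\to\infty$ proves the bound. For $j_1=0$ it implies (2), since $2p-1+H\le2p(H+1)$. ∎

## 4. An Example

The following instance shows that Assumptions A and B permit arbitrarily long runs. Take $X=[-c,c]$, $\omega\in\{-1,1\}$, $\delta_1=\delta_{\max}=\delta$, $\rho=\delta/c$ and $\bar x_0=0$. For an integer $m\ge1$, let $h(x,\omega)=-m\delta\omega x$, so that

$$L^s(\lambda)=-c\,|\lambda-m\delta\omega^s|.$$

Consider a path on which each sample contains the two signs equally often. Give each scenario the initial direction $c\omega^s$, and use the classical PH step $\theta_k^s=\rho$, without imposing (6).

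By symmetry, $\bar x_k=0$. A scenario with multiplier $i\delta\omega^s$, where $0\le i<m$, has $x_k^s=d_k^s=c\omega^s$. Its step has length $\delta$ and increases $L^s$ by $c\delta=\rho c^2$. At $i=m$ its direction becomes zero. Thus (5) and Assumptions A and B hold, with $M=cm\delta$.

With $c=\varepsilon$ and the prescribed sample size, $T_\varepsilon=1+m=1+\zeta M/\varepsilon^2$. So Theorem 1 is sharp up to the factor $2/m_1$.

With $c=2\varepsilon$ and a sample that doubles at every iteration, half of the scenarios are always new. Then $\|d_k\|\ge\varepsilon$ for all $k$, so no pathwise bound holds under unrestricted sampling.

## 5. Conclusion

The bound (2) follows from two facts: nonnegative increases on nested samples always pass the acceptance test, and these increases telescope. The resulting bound holds on every sample path and does not involve $p$. The proof also shows that, with the dual functions (4), the prescribed rule does not enlarge the initial sample before $T_\varepsilon$. We make no claim about the separate contraction and optimality statements in [1, Theorems 4, 5 and 7].
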